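\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}{Example}

\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\con}[1]{\langle #1\rangle}
\newcommand{\Reg}{\mathit{Regress}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\ext}{\mathit{ext}}
\newcommand{\lit}{\mathit{lit}}
\newcommand{\case}{\mathit{case}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\seeapp}{\noindent\textbf{Proof.} See the Appendix.\medskip}

\title{Regression with respect to sensing actions\\ and matroidal nondeterminism}
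\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tuan, Baral and Son gave a sound and complete state-based regression for deterministic, binary STRIPS domains with sensing. We extend their theorem to finite-domain fluents and to nondeterministic effects whose outcomes are hidden from the agent, under the full possible-world semantics. Our partial states are sets of cardinality constraints, and our regression is sound. It accepts every correct plan when the outcomes of each nondeterministic effect are given by a matroid, deterministic effects neither copy nor combine fluents, and effects that lack the empty outcome satisfy two non-interference conditions. If, in addition, the matroids are representable over a fixed finite field and effects that lack the empty outcome have single-literal outcomes, then partial states of polynomially many bits suffice. Plan existence is then EXPTIME-complete, whereas it is 2-EXPTIME-complete in general. Conversely, admitting any one non-matroid effect (closed under subsets, with its literals on distinct fluents), admitting copying, or dropping either non-interference condition gives 2-EXPTIME-completeness and forces partial states of exponential size.
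\end{abstract}

\section{Introduction and Motivation}

\subsection{Introduction and Motivation}

Progression computes what holds after an action. Regression computes what should hold before it. A regression is \emph{state-based} when it turns subgoals of a fixed simple form, called partial states, into subgoals of the same form. A planner can then search backwards through partial states, at a cost governed by how many there are.

Tuan, Baral and Son \cite{TBS04,TBS06} defined such a regression for agents that have incomplete information and sensing actions. Their fluents are binary, their non-sensing actions are deterministic STRIPS actions, and their partial states are sets of literals. They proved soundness and completeness with respect to the 0-approximation of \cite{SB01}, which for that language agrees with the full possible-world semantics \cite[Proposition 2.9]{TBS06}. Nondeterministic actions, non-binary domains and conditional effects were left open.

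With nondeterminism the two semantics separate. Suppose that at most one of three batteries goes flat on each of two legs of a trip. An agent that finds two flat batteries knows that the third works, but no three-valued state records the reason. Exact reasoning is expensive in general: under the full semantics, plan existence is 2-EXPTIME-complete \cite{R04}.

\emph{In this paper we show that exact state-based regression survives when the nondeterminism is given by matroids.} We replace literals by constraints of the form ``at least one'' or ``at most $r$ of these literals hold''. Each constraint regresses to a single constraint, and completeness comes from the min--max formula for matroid union. The contributions are as follows.

\begin{itemize}
\item A regression operator for sensing actions, finite-domain fluents, nondeterministic effects, and deterministic conditional effects that neither copy nor combine fluents. It is sound for the full semantics (Theorem~\ref{sound}).
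\item Completeness for \emph{matroidal} problems, which satisfy one matroid condition and two non-interference conditions (Definition~\ref{matroidal}). They include the problems of \cite{TBS04}. Every correct plan is itself a regression solution and has a derivation of polynomial size (Theorem~\ref{complete}). No redundant actions have to be removed first.
\item A planner for \emph{linear} problems. These are the matroidal problems whose matroids are representable over a fixed finite field and whose effects without an empty outcome have single-literal outcomes. Its partial states have polynomially many bits, however long the plan is, and plan existence is EXPTIME-complete (Theorem~\ref{solve}).
\item Lower bounds showing that none of the three conditions, nor the ban on copying, can simply be dropped (Theorem~\ref{hard} and Corollary~\ref{scheme}).
\end{itemize}

\subsection{Related Work}

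The closest work is \cite{TBS04,TBS06}. Regression of formulas is exact for richer languages \cite{SB01,R08,BS14}, but it does not keep the formulas polynomially bounded along arbitrarily long histories. Regression to partial states has been developed for fully observable problems with nondeterminism, conditional effects and axioms \cite{MMB14,LM26a,LM26b}. It has also been applied to contingent problems that can be compiled into fully observable ones \cite{MBM14}.

For partial observability, the translations of \cite{APG09} and the belief tracking of \cite{BG14} are complete at a cost exponential in a width parameter. We assume no bound on width: a single effect may correlate all the fluents. Logical filtering keeps beliefs compact in several classes, including certain STRIPS environments and systems of binary constraints \cite{AR03,KR06}. Our linear problems already reach the belief ``at most $n/2$ of $n$ fluents are true'', which has no polynomial-size CNF or DNF over those fluents. Flows were used in \cite{YL12} to count hidden moving targets. We know of no earlier completeness theorem for regression, or EXPTIME bound, that covers our classes.

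The matroid tools are classical \cite{NW67,PW70}. Replacing a large network by a small matrix is familiar from kernelization \cite{KW20}. Our lower bound uses the device of letting each possible world watch one tape cell, as in \cite{R04}; see also \cite{HJ99}. The reduction in \cite{R04} uses conditional effects, and the new step here is to simulate them by one unconditional non-matroid effect and sensing.

\section{Background: Possible-World Semantics for a STRIPS-like Language}

\subsection{Action and Plan Representation}

Each fluent $f$ has a finite domain with at least two values. A \emph{literal} is an expression $f=v$. For a Boolean fluent we write $x$ and $\neg x$. Let $\Lambda$ be the set of literals and let $N=|\Lambda|$. Two different literals of the same fluent are \emph{rivals}. For $X\subseteq\Lambda$, let $\ov X$ be the set of literals that have a rival in $X$, and write $\ov l$ for $\ov{\{l\}}$. The set $X$ is \emph{consistent} if $X\cap\ov X=\emptyset$. A \emph{state} contains exactly one literal of each fluent. Thus a state contains a consistent set $X$ if and only if it is disjoint from $\ov X$.

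There are two kinds of \emph{effect}.
\begin{itemize}
\item A \emph{choice} is an explicit list of at least two consistent sets, its \emph{outcomes}. One outcome is made true, and the agent is not told which. The choice is \emph{optional} if $\emptyset$ is an outcome, and \emph{forced} otherwise. It is a \emph{unit} choice if every outcome has at most one literal.
\item A \emph{transfer} is a deterministic effect in which each new value is a constant or a function of one old value, and no old value is used twice. Formally, it has an injective partial map $f\mapsto f'$ on fluents, and a map $\pi$ that is defined exactly on the literals of those $f$ and sends the literals of $f$ to literals of $f'$. It also has a set $o$ consisting of one literal for each fluent not of the form $f'$. It changes a state $s$ to $\pi(s)\cup o$.
\end{itemize}
A STRIPS effect is a transfer in which $\pi$ is the identity on the fluents not mentioned by $o$. Toggling a fluent, swapping two fluents and advancing a finite counter are also transfers.

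To treat both kinds together, we give an effect $e$ a map $\pi_e$ and a set of outcomes $\Out_e$. For a choice, $\pi_e$ is the identity on $\Lambda$. For a transfer, $\Out_e=\{o\}$. In both cases the successors of $s$ are the states
\begin{equation}\label{succ}
(\pi_e(s)\setminus\ov o)\cup o\qquad(o\in\Out_e).
\end{equation}
Put $\lit(e)=\bigcup\Out_e$ and $\rho_e(Z)=\max\{|o\cap Z|:o\in\Out_e\}$.

A planning problem is a tuple $P=\con{A,O,I,G}$ of fluents, actions, and consistent sets $I$ and $G$ giving the initial knowledge and the goal. Each action $a$ has a consistent precondition $\Pre_a$. A \emph{non-sensing} action has a non-empty list of effects, applied in order. A \emph{sensing} action reveals the value of one fluent.

\begin{definition}[Conditional Plan]
The empty plan $[\,]$ is a plan. If $a$ is non-sensing and $c$ is a plan, then $a;c$ is a plan. If $a$ senses $f$, if $l_1,\dots,l_k$ are distinct literals of $f$ ($k\ge0$), and if $c_1,\dots,c_k$ are plans, then $a;\case(l_1\to c_1,\dots,l_k\to c_k)$ is a plan. We view a plan $c$ as a tree and write $|c|$ for its number of nodes.
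\end{definition}

The plans of \cite{TBS04} can be put in this form. Compositions are pushed into the branches, as in their normalization. An action that senses several fluents is replaced by one action per fluent, with the same precondition. Case conditions can then be evaluated in advance on each branch.

\begin{example}[Batteries]\label{ex1}
The fluent $x_i$ says that battery $i$ is flat ($i=1,2,3$), and $t\in\{0,1,2,3\}$ records the stage. Let $I=\{\neg x_1,\neg x_2,\neg x_3,t=0\}$ and $G=\{t=3\}$. For $j=1,2$, the action $\mathit{drive}_j$ requires $t=j-1$, sets $t=j$, and applies the choice $\{\emptyset,\{x_1\},\{x_2\},\{x_3\}\}$. The actions $\mathit{check}_1$ and $\mathit{check}_2$ sense $x_1$ and $x_2$. The third battery cannot be checked. The action $\mathit{call}_i$ requires $t=2$ and $\neg x_i$, and sets $t=3$. One plan is
\[
\mathit{drive}_1;\mathit{drive}_2;\mathit{check}_1;\case\bigl(\neg x_1\to\mathit{call}_1,\;
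x_1\to\mathit{check}_2;\case(\neg x_2\to\mathit{call}_2,\;x_2\to\mathit{call}_3)\bigr).
\]
Three-valued reasoning finds no plan, since $x_3$ stays unknown after driving.
\end{example}

\subsection{Progression}

A \emph{belief} is a non-empty set of states. An \emph{event} is an effect or the observation of a literal. For an effect $e$, let $\Phi(e,\sigma)$ be the set of successors of the states in $\sigma$. For an observation $l$, let $\Phi(l,\sigma)=\{s\in\sigma:l\in s\}$. For a non-sensing action $a$, we obtain $\Phi(a,\sigma)$ by applying its effects in order. A consistent set \emph{holds} in $\sigma$ if every state of $\sigma$ contains it.

\begin{definition}[Progression Solution]
Success of a plan from a belief $\sigma$ is defined inductively.
\begin{itemize}
\item $[\,]$ succeeds if $G$ holds in $\sigma$.
\item $a;c$ succeeds if $\Pre_a$ holds in $\sigma$ and $c$ succeeds from $\Phi(a,\sigma)$.
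\item $a;\case(l_1\to c_1,\dots,l_k\to c_k)$ succeeds if $\Pre_a$ holds in $\sigma$, and every literal $l$ of the sensed fluent with $\Phi(l,\sigma)\ne\emptyset$ equals some $l_i$ for which $c_i$ succeeds from $\Phi(l_i,\sigma)$.
\end{itemize}
A \emph{progression solution} is a plan that succeeds from $\sigma_I=\{s:I\subseteq s\}$.
\end{definition}

\subsection{Matroidal Problems}

A \emph{matroid} is a non-empty family of \emph{independent} subsets of a finite set that is closed under subsets and has the augmentation property: if $X,Y$ are independent and $|X|<|Y|$, then $X\cup\{y\}$ is independent for some $y\in Y\setminus X$. The \emph{rank} of a set is the largest size of an independent subset. A matroid is \emph{representable} over a field if its independent sets are the linearly independent sets of columns of a matrix over that field.

Call a literal \emph{forced} if it belongs to $\lit(e)$ for a forced choice $e$ of the problem.

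\begin{definition}[Matroidal Problem]\label{matroidal}
A problem is \emph{matroidal} if the following hold.
\begin{itemize}
\item[(M1)] For each choice there are a matroid on $\Lambda$ and an integer $b\ge0$ such that the outcomes are exactly the independent sets with at least $b$ elements.
\item[(M2)] No rival of a forced literal occurs in any choice.
\item[(M3)] If $f$ is the fluent of a forced literal and $e$ is a transfer, then on the literals of $f$ the map $\pi_e$ is either undefined or the identity.
\end{itemize}
\end{definition}

Every unit choice satisfies (M1). So do ``exactly two of these parts fail'' and ``at most three parts fail, at most one per cabinet''. STRIPS effects always satisfy (M3). If all choices are optional, then (M2) and (M3) are vacuous. Giving $x$ an arbitrary value can be written as the optional choice $\{\emptyset,\{x\},\{\neg x\}\}$. Example~\ref{ex1} is matroidal, as is every problem without choices.

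\section{Regression and Its Relation with Progression}

We use two kinds of \emph{constraint}. A state $s$ satisfies the \emph{cap} $\con{L\le r}$ if $|s\cap L|\le r$. It satisfies the \emph{clause} $\con{C\ge1}$ if $s\cap C\ne\emptyset$. Here $L,C\subseteq\Lambda$ and $0\le r<|L|$. An expression $\con{L\le r}$ with $r\ge|L|$ is read as $\top$ (true).

A \emph{partial state}, or \emph{p-state}, is a set $\delta$ of constraints. Its extension $\ext(\delta)$ is the set of beliefs all of whose states satisfy $\delta$. We say that $\delta$ \emph{excludes} $l$ if it contains $\con{\{l\}\le0}$ or $\con{\ov l\ge1}$. It \emph{guarantees} a consistent set $X$ if it excludes every literal of $\ov X$.

\begin{definition}[Regression of a Constraint]\label{rules}
Over an effect $e$:
\begin{itemize}
\item[(R1)] for each $Z\subseteq L$, the cap $\con{L\le r}$ regresses to $\con{\pi_e^{-1}(Z)\le r-|L\setminus Z|-\rho_e(Z)}$;
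\item[(R2)] $\con{C\ge1}$ regresses to $\con{\pi_e^{-1}(C\setminus\ov{\lit(e)})\ge1}$, and also to $\top$ if every outcome meets $C$.
\end{itemize}
Over the observation of $l$:
\begin{itemize}
\item[(R3)] for $Z=(L\setminus\ov l)\cup\{l\}$ and for $Z=(L\setminus\ov l)\setminus\{l\}$, the cap $\con{L\le r}$ regresses to $\con{Z\le r+|Z\cap\{l\}|-|L\cap\{l\}|}$;
\item[(R4)] $\con{C\ge1}$ regresses to $\con{C\cup\ov l\ge1}$, and also to $\top$ if $l\in C$.
\end{itemize}
An instance of a rule that would produce a negative bound is not available.
\end{definition}

\begin{definition}[Regression over Events and Actions]
Let $\delta'$ be a p-state.
\begin{itemize}
\item For an event $x$, $\Reg(x,\delta')$ is the set of p-states $\delta$ such that each member of $\delta'$ regresses over $x$ to $\top$ or to a member of $\delta$.
\item For a non-sensing action $a$ with effects $e_1,\dots,e_k$, $\Reg(a,\delta')$ is the set of $\delta$ that guarantee $\Pre_a$ and admit a sequence $\delta=\delta_0,\dots,\delta_k=\delta'$ with $\delta_{i-1}\in\Reg(e_i,\delta_i)$.
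\item Let $a$ sense $f$, and let $\Delta$ be a set of pairs $(l_i,\delta_i)$ with distinct literals $l_i$ of $f$. Then $\Reg(a,\Delta)$ is the set of $\delta$ that guarantee $\Pre_a$, belong to every $\Reg(l_i,\delta_i)$, and exclude all the other literals of $f$.
\end{itemize}
\end{definition}

\begin{definition}[Extended Regression]
The set $\Reg^*(c)$ is defined inductively.
\begin{itemize}
\item $\Reg^*([\,])$ consists of the p-states that guarantee $G$.
\item $\Reg^*(a;c)$ is the union of the sets $\Reg(a,\delta')$ for $\delta'\in\Reg^*(c)$.
\item $\Reg^*(a;\case(l_1\to c_1,\dots,l_k\to c_k))$ is the union of the sets $\Reg(a,\{(l_i,\delta_i):i\in J\})$ for $J\subseteq\{1,\dots,k\}$ and $\delta_i\in\Reg^*(c_i)$.
\end{itemize}
The plan $c$ is a \emph{regression solution} if $\sigma_I\in\ext(\delta)$ for some $\delta\in\Reg^*(c)$. A \emph{derivation} lists the p-states and the rule instances that witness this.
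\end{definition}

\begin{remark}
Take Boolean fluents and STRIPS effects, use only caps $\con{\{l\}\le0}$, and take the second alternative in (R3). The rules then delete the requirements established by the action or observation, keep the others, and add the precondition. These are the formulas of \cite{TBS04}, without their relevance test. Unlike theirs, our operator is set-valued, because several rule instances may apply.
\end{remark}

\begin{example}[Batteries, continued]
The action $\mathit{call}_3$ needs $\con{\{x_3\}\le0}$. Regressing over the observations $x_2$ and $x_1$ gives $\con{\{x_2,x_3\}\le1}$ and then $\con{\{x_1,x_2,x_3\}\le2}$. Each drive lowers the bound by one, by (R1) with $Z=L$. The result $\con{\{x_1,x_2,x_3\}\le0}$ is true initially.
\end{example}

\subsection{Soundness Result}

Soundness does not need (M1)--(M3).

\begin{proposition}[One Event]\label{step}
If $\delta\in\Reg(x,\delta')$ and $\sigma\in\ext(\delta)$, then every state of $\Phi(x,\sigma)$ satisfies $\delta'$.
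\end{proposition}

\begin{theorem}[Soundness of Regression]\label{sound}
If $\delta\in\Reg^*(c)$, then $c$ succeeds from every belief in $\ext(\delta)$. In particular, every regression solution is a progression solution.
\end{theorem}
\seeapp

\subsection{Completeness Result}

The rules handle one constraint at a time and never combine two. To see that this loses nothing, we summarize each execution by a matroid and a family of clauses.

Let $P$ be matroidal. A \emph{history} $h$ is a finite sequence of observations and effects of $P$. Let $\sigma_h$ be the result of progressing $\sigma_I$ through $h$. The history is \emph{feasible} if $\sigma_h\ne\emptyset$.

\begin{definition}[Summary of a History]\label{summary}
For feasible histories we define families $M_h$ and $H_h$ of subsets of $\Lambda$.
\begin{itemize}
\item For the empty history $\epsilon$, $M_\epsilon$ consists of the subsets of $\Lambda\setminus\ov I$, and $H_\epsilon=\emptyset$.
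\item For an effect $e$, $M_{he}$ consists of the sets $\pi_e(X_1)\cup X_2$, where $X_1\in M_h$, $X_1\subseteq\dom\,\pi_e$, and $X_2$ is a subset of an outcome. The family $H_{he}$ consists of the members of $H_h$ contained in $\dom\,\pi_e$ and, if $e$ is a forced choice, the subsets of $\lit(e)$ that meet every outcome.
\item For an observation $l$,
\[
M_{hl}=\{X:X\cap\ov l=\emptyset,\ X\cup\{l\}\in M_h\},\qquad
H_{hl}=\{C\setminus\ov l:C\in H_h,\ l\notin C\}.
\]
\end{itemize}
\end{definition}

For a matroid $M$ on $\Lambda$ and a family $H$ of subsets of $\Lambda$, put
\[
\delta(M,H)=\{\con{L\le r}:\rk_M(L)\le r<|L|\}\cup\{\con{C\ge1}:C\text{ contains a member of }H\}.
\]
Write $\delta_h=\delta(M_h,H_h)$.

\begin{lemma}[Tracking]\label{track}
Let $P$ be matroidal and let $h$ be feasible. Then $M_h$ is a matroid, and:
\begin{itemize}
\item[(i)] $\sigma_h\in\ext(\delta_h)$;
\item[(ii)] if $h=gx$ for an event $x$, then $\delta_g\in\Reg(x,\delta_h)$;
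\item[(iii)] if $X\in M_h$ is consistent and $\ov X$ contains no member of $H_h$, then some state of $\sigma_h$ contains $X$.
\end{itemize}
In particular, $\delta_h$ excludes every literal that lies in no state of $\sigma_h$.
\end{lemma}
\seeapp

\begin{theorem}[Completeness of Regression]\label{complete}
Let $P$ be matroidal. Every progression solution $c$ of $P$ is a regression solution. It has a derivation in which each p-state has at most $N|c|$ constraints. This derivation has size polynomial in $|P|+|c|$ and can be checked in polynomial time.
\end{theorem}
\seeapp

\section{Conditional Planning Using Regression}

There are doubly exponentially many p-states, and the bound in Theorem~\ref{complete} grows with the plan. We now show that, for representable matroids, a planner needs only singly exponentially many of them.

Fix a finite field $\mathbb F$. A matroidal problem is \emph{linear} if the matroid of each optional choice is representable over $\mathbb F$ and each forced choice is a unit choice. Matroids of rank one are representable over every field. Hence a matroidal problem with only unit choices is linear.

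Let $m$ be the number of forced choices. Let $K$ be an extension of $\mathbb F$ with $2^N<|K|\le|\mathbb F|\,2^N$. A p-state is \emph{compact} if it equals $\delta(M,H)$, where $M$ is represented by an $N\times N$ matrix over $K$ and $|H|\le m$. It is therefore described by $O(N^3+mN)$ bits.

\begin{lemma}[Compactness]\label{compact}
If $P$ is linear, then $\delta_h$ is compact for every feasible history $h$.
\end{lemma}
\seeapp

The following algorithm keeps plan-state pairs, as in \cite{TBS04}. Plans are stored with shared subplans.

\begin{algorithm}[$\mathbf{Solve}(P)$]\leavevmode
\begin{enumerate}
\item Let $\mathcal N$ consist of the pairs $([\,],\delta)$ with $\delta$ compact and guaranteeing $G$.
\item If some $(c,\delta)\in\mathcal N$ has $\sigma_I\in\ext(\delta)$, return $c$.
\item Look for a compact $\delta$ that does not yet occur in $\mathcal N$ and satisfies one of the following.
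\begin{itemize}
\item $\delta\in\Reg(a,\delta')$ for a non-sensing $a$ and some $(c,\delta')\in\mathcal N$. In this case add $(a;c,\ \delta)$.
\item $\delta\in\Reg(a,\{(l_i,\delta_i)\}_i)$ for a sensing $a$ and pairs $(c_i,\delta_i)\in\mathcal N$. In this case add $(a;\case(l_1\to c_1,\dots,l_k\to c_k),\ \delta)$.
\end{itemize}
\item If a pair was added, go to step 2. Otherwise return NO SOLUTION.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{solve}
Let $P$ be linear over the fixed field $\mathbb F$. Then $\mathbf{Solve}(P)$ stops in time $2^{O(N^3+mN)}|P|^{O(1)}$. It returns a progression solution if there is one, and NO SOLUTION otherwise. Plan existence for linear problems is EXPTIME-complete.
\end{theorem}
\seeapp

\section{Limits of the Completeness Result}

We now relax the assumptions one at a time. In the four classes below all fluents are Boolean, and deterministic effects are STRIPS effects unless stated otherwise.

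\begin{itemize}
\item[(a)] \emph{Without (M1).} Fix any choice $E_0$ that is closed under subsets, mentions no two rival literals, and is not a matroid. An example is $\{\emptyset,\{x\},\{y\},\{x,y\},\{z\}\}$. Every choice is a copy of $E_0$, obtained by replacing its literals with positive literals of distinct fluents.
\item[(b)] \emph{Without (M2).} Every choice is a unit choice.
\item[(c)] \emph{Without (M3).} Every choice is a unit choice of positive literals, and the transfer $x:=\neg x$ is allowed.
\item[(d)] \emph{With copying.} Every choice is an optional unit choice. The effect $y:=x$, which leaves $x$ unchanged and is therefore not a transfer, is allowed.
\end{itemize}

\begin{theorem}\label{hard}
In each of the classes (a)--(d):
\begin{enumerate}
\item plan existence is 2-EXPTIME-complete;
\item for every $n$ there is a solvable problem of size $n^{O(1)}$ in which every solution has a branch with at least $2^{2^n}$ actions;
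\item deciding whether a given plan is a solution is coNP-hard.
\end{enumerate}
\end{theorem}
\seeapp

This limits every form of state-based regression. A \emph{regression scheme} assigns to each problem a set of objects, again called p-states, and rules for labelling plans with them. The rules say which labels the empty plan may have, which labels an action may have given its branches and their labels, and which labels are accepted at the root. The scheme is \emph{sound} if every plan with an accepted labelling is a solution. It is \emph{complete} if every solvable problem has such a plan. No efficiency is required.

\begin{corollary}\label{scheme}
In each of the classes (a)--(d), a sound and complete regression scheme needs p-states of at least $2^n$ bits on some problems of size $n^{O(1)}$. Unless $\mathrm{NP}=\mathrm{coNP}$, no sound calculus for the class gives every solution a derivation that has polynomial size and can be checked in polynomial time.
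\end{corollary}
\seeapp

In particular, fix a choice that is closed under subsets and mentions no rivals, and consider the problems built from its copies, STRIPS effects and sensing. Assuming $\mathrm{NP}\ne\mathrm{coNP}$, the conclusion of Theorem~\ref{complete} holds for these problems \emph{if and only if} the choice is a matroid.

\section{Conclusion and Future Work}

We extended sound and complete state-based regression with sensing from deterministic STRIPS problems to matroidal problems, under the full semantics. For linear problems, partial states of polynomial size suffice. In each of the four relaxed classes they do not.

One gap remains between these results. Theorem~\ref{complete} holds for all matroids, but we do not know whether polynomial-size p-states suffice when the matroids have no common field of representation. We also have no such bound for general non-unit forced choices, and we have not treated static causal laws. Finally, $\mathbf{Solve}$ is meant to establish a worst-case bound. A practical planner would have to generate its p-states on demand.

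\appendix
\section*{APPENDIX}

\subsection*{Soundness}

\begin{proof}[Proof of Proposition~\ref{step}]
It suffices to check each rule on a single state $s$. Let $s'$ be a successor of $s$ as in \eqref{succ}, with outcome $o$. For (R1),
\[
|s'\cap L|\le|L\setminus Z|+|\pi_e(s)\cap Z|+|o\cap Z|
\le|L\setminus Z|+|s\cap\pi_e^{-1}(Z)|+\rho_e(Z)\le r.
\]
For (R2), a literal of $\pi_e(s)$ outside $\ov{\lit(e)}$ belongs to $s'$, and so does every literal of $o$.

Now let $l\in s$, so that $s\cap\ov l=\emptyset$. For both sets $Z$ in (R3),
\[
|s\cap L|-|L\cap\{l\}|=|s\cap Z|-|Z\cap\{l\}|.
\]
For (R4), if $s$ meets $C\cup\ov l$ or $l\in C$, then $s$ meets $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sound}]
Let $\sigma\in\ext(\delta)$. A literal excluded by $\delta$ lies in no state of $\sigma$, so every set guaranteed by $\delta$ holds in $\sigma$. We use induction on $c$. The observation just made settles the empty plan and all preconditions.

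For $a;c'$, repeated use of Proposition~\ref{step} gives $\Phi(a,\sigma)\in\ext(\delta')$ for some $\delta'\in\Reg^*(c')$. For a case plan, let $l$ be a literal of the sensed fluent with $\Phi(l,\sigma)\ne\emptyset$. Then $l$ is not excluded, so $l=l_i$ for some $i\in J$, and Proposition~\ref{step} gives $\Phi(l_i,\sigma)\in\ext(\delta_i)$. In both cases the induction hypothesis applies.
\end{proof}

\subsection*{Completeness}

We use the following theorem of Nash-Williams \cite{NW67}; see also \cite[Chapter 42]{S03}. Let $M'$ be a matroid on $S'$ and let $\varphi:S'\to S$ be any map to a finite set. Then the images of the independent sets of $M'$ form a matroid on $S$, whose rank function is
\begin{equation}\label{nw}
L\ \mapsto\ \min_{Z\subseteq L}\bigl(|L\setminus Z|+\rk_{M'}(\varphi^{-1}(Z))\bigr).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{track}]
By construction, all members of $H_h$ consist of forced literals. We use induction on $h$ and write $\rk_h$ for the rank function of $M_h$.

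For $h=\epsilon$, every state of $\sigma_I$ is independent, which gives (i). If $X$ is consistent and disjoint from $\ov I$, then $X\cup I$ extends to a state, which gives (iii). For $h=gx$, part (i) follows from (ii), the induction hypothesis and Proposition~\ref{step}. It remains to prove that $M_h$ is a matroid and that (ii) and (iii) hold.

\medskip\noindent\emph{Case 1: $x$ is an effect $e$.} Write $\pi=\pi_e$. The subsets of outcomes of $e$ form a matroid $M_e$ with rank function $\rho_e$. For a choice this follows from (M1), and for a transfer it is clear. Take the direct sum of $M_g$, restricted to $\dom\,\pi$, and $M_e$. Then $M_h$ is its image under the map that is $\pi$ on the first summand and the identity on the second. By \eqref{nw}, $M_h$ is a matroid and
\[
\rk_h(L)=\min_{Z\subseteq L}\bigl(|L\setminus Z|+\rk_g(\pi^{-1}(Z))+\rho_e(Z)\bigr).
\]

To prove (ii), let $\con{L\le r}\in\delta_h$ and apply (R1) with a minimizing $Z$. The new bound is at least $\rk_g(\pi^{-1}(Z))$. So the rule is available, and its result is $\top$ or a member of $\delta_g$.

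Next let $C\supseteq C_0\in H_h$. If $C_0$ meets every outcome, then $\con{C\ge1}$ regresses to $\top$. Otherwise $C_0\in H_g$ and $C_0\subseteq\dom\,\pi$. The map $\pi$ fixes $C_0$ pointwise, by (M3) if $e$ is a transfer. Moreover $C_0\cap\ov{\lit(e)}=\emptyset$. For a choice this is (M2). For a transfer it holds because the fluents of $C_0$ are targets of $\pi$, so the outcome does not mention them. Hence $C_0\subseteq\pi^{-1}(C\setminus\ov{\lit(e)})$, and (R2) gives a member of $\delta_g$.

To prove (iii), write $X=\pi(X_1)\cup X_2$ as in Definition~\ref{summary}. After shrinking $X_1$ we may assume that $\pi$ is injective on it. Then $X_1$ is consistent, because two rivals in $X_1$ would be mapped to rivals in $X$.

Suppose that some $C\in H_g$ is contained in $\ov{X_1}$. Each $l\in C$ is forced and has a rival $l'\in X_1\subseteq\dom\,\pi$. So $\pi$ is defined on this fluent, and it fixes $l$ and $l'$. It follows that $C\in H_h$ and $C\subseteq\ov X$, contrary to the assumption on $X$. The induction hypothesis therefore gives $s\in\sigma_g$ with $X_1\subseteq s$.

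We claim that some outcome $o$ contains $X_2$ and is disjoint from $\ov X$.
\begin{itemize}
\item For a transfer, take its only outcome. It mentions no fluent of $\pi(X_1)$ and contains $X_2$.
\item For an optional choice, take $o=X_2$.
\item For a forced choice, the set $\lit(e)\cap\ov X$ is not in $H_h$, so some outcome $o_0$ is disjoint from $\ov X$. If $|X_2|\ge b$, take $o=X_2$. Otherwise augment $X_2$ with elements of $o_0$ to an independent set $o$ of size $b$.
\end{itemize}
Since $o\cap\ov X=\emptyset$, we have $X\cap\ov o=\emptyset$. Thus the state $(\pi(s)\setminus\ov o)\cup o\in\sigma_h$ contains $X$.

\medskip\noindent\emph{Case 2: $x$ is an observation $l$.} Since $h$ is feasible, some state of $\sigma_g$ contains $l$. By (i) for $g$, the set $\{l\}$ is independent in $M_g$. Now $M_h$ is obtained from $M_g$ by contracting $l$, adding $l$ back as a coloop, and turning its rivals into loops. So $M_h$ is a matroid, and for $Z=(L\setminus\ov l)\cup\{l\}$,
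\[
\rk_h(L)=\rk_g(Z)-1+|L\cap\{l\}|.
\]
Hence the first alternative of (R3) takes each cap of $\delta_h$ to $\top$ or to a cap of $\delta_g$. If $C\supseteq C_0\setminus\ov l$ with $C_0\in H_g$, then $C\cup\ov l\supseteq C_0$, so (R4) handles the clauses. This proves (ii).

For (iii), the set $X_1=X\cup\{l\}$ is consistent and belongs to $M_g$. Suppose that some $C\in H_g$ is contained in $\ov{X_1}=\ov X\cup\ov l$. Then $l\notin C$, so $C\setminus\ov l$ is a member of $H_h$ contained in $\ov X$. This is a contradiction. By induction some state of $\sigma_g$ contains $X_1$, and that state belongs to $\sigma_h$.

\medskip
Finally, suppose that $l$ lies in no state of $\sigma_h$. By (iii) with $X=\{l\}$, either $\rk_h(\{l\})=0$ or $\ov l$ contains a member of $H_h$. In both cases $\delta_h$ excludes $l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{complete}]
We show by induction on $c$ that, if $h$ is feasible and $c$ succeeds from $\sigma_h$, then $\delta_h\in\Reg^*(c)$. By the last statement of Lemma~\ref{track}, $\delta_h$ guarantees every consistent set that holds in $\sigma_h$. This settles the empty plan and all preconditions.

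Let $c=a;c'$, where $a$ has effects $e_1,\dots,e_k$, and put $h'=he_1\cdots e_k$. By induction, $\delta_{h'}\in\Reg^*(c')$. Applying Lemma~\ref{track}(ii) $k$ times gives $\delta_h\in\Reg(a,\delta_{h'})$.

For a case plan, let $J$ be the set of $i$ for which $hl_i$ is feasible. For $i\in J$ we have $\delta_{hl_i}\in\Reg^*(c_i)$ and $\delta_h\in\Reg(l_i,\delta_{hl_i})$. Since $c$ succeeds, no other literal of the sensed fluent lies in a state of $\sigma_h$. So $\delta_h$ excludes those literals. This completes the induction. Taking $h=\epsilon$ shows that $c$ is a regression solution.

Now thin out this derivation from the leaves upwards. At each node keep one constraint for each literal that has to be excluded there. For each constraint kept after an event, keep one constraint to which it regresses before the event, or none if it regresses to $\top$. Each node introduces at most $N$ constraints, so each p-state has at most $N|c|$. The root p-state is a subset of $\delta_\epsilon$, so its extension still contains $\sigma_I$.

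Each rule instance can be checked by scanning the outcomes. The test at the root is also polynomial. A cap $\con{L\le r}$ holds throughout $\sigma_I$ if and only if at most $r$ fluents have a literal in $L\setminus\ov I$. A clause holds throughout $\sigma_I$ if and only if, for some fluent, it contains all the literals of that fluent outside $\ov I$.
\end{proof}

\subsection*{The Planning Algorithm}

\begin{proof}[Proof of Lemma~\ref{compact}]
We first show by induction that $M_h$ is representable over $K$. This is clear for $M_\epsilon$. The operations in Case 2 above preserve representability. In Case 1, $M_h$ is the image under a map $\varphi$ of a direct sum of representable matroids, and we use the argument of Piff and Welsh \cite{PW70}.

Represent the direct sum by vectors $v_\lambda$ over $K$. Take indeterminates $y_\lambda$, and give the literal $l$ the column
\[
\sum_{\varphi(\lambda)=l}y_\lambda v_\lambda .
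\]
Consider an $|X|\times|X|$ minor of the columns indexed by $X\subseteq\Lambda$. It expands into one term for each set $T$ that $\varphi$ maps bijectively onto $X$. That term is $\prod_{\lambda\in T}y_\lambda$ times the corresponding minor of $(v_\lambda)_{\lambda\in T}$. Different sets $T$ give different monomials. Hence some such minor is a non-zero polynomial if and only if $X\in M_h$.

Choose one non-zero minor for each $X\in M_h$. Their product is non-zero and has degree at most $2^N<|K|$ in each variable. It is therefore non-zero at some point over $K$. At this point the columns represent $M_h$. Their rank is at most $N$, so $N$ rows suffice.

Next consider the members of $H_h$ that descend from one forced choice $e$. Since $e$ is a unit choice, the only member it ever introduces is $\lit(e)$, which contains all its earlier descendants. Every other update deletes members or subtracts the same set from all remaining members. So the descendants of $e$ form a chain under inclusion. Thus $H_h$ has at most $m$ minimal members, and only those matter in $\delta_h$.
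\end{proof}

\begin{proof}[Proof of Theorem~\ref{solve}]
Every pair $(c,\delta)\in\mathcal N$ satisfies $\delta\in\Reg^*(c)$. By Theorem~\ref{sound}, any returned plan is a solution.

Suppose that the algorithm returns NO SOLUTION. Then $\mathcal N$ is closed under step 3. The induction in the proof of Theorem~\ref{complete}, together with Lemma~\ref{compact}, shows that $\delta_h$ occurs in $\mathcal N$ whenever $h$ is feasible and some plan succeeds from $\sigma_h$. If $P$ were solvable, then $\delta_\epsilon$ would occur, and step 2 would have returned a plan.

There are $Q=2^{O(N^3+mN)}$ descriptions of compact p-states, and hence at most $Q+1$ rounds. There are at most $(N+1)2^N$ constraints, so each compact p-state can be written out in time $2^{O(N)}|P|^{O(1)}$. To test whether $\delta\in\Reg(a,\delta')$, check the precondition and then follow each constraint of $\delta'$ separately through the effects of $a$. This is reachability in a layered graph of size $2^{O(N)}|P|$. For a sensing action, treat each literal $l$ of the sensed fluent separately: either $\delta$ excludes $l$, or we search $\mathcal N$ for one $\delta'$ with $\delta\in\Reg(l,\delta')$. The total time is $Q^{O(1)}|P|^{O(1)}$.

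Hardness follows from the usual simulation \cite{L97,R04} of alternating polynomial space, which equals EXPTIME \cite{CKS81}. Keep the machine's configuration in known fluents, and implement transitions by STRIPS actions. For a universal step, make a fluent $x$ false, apply $\{\emptyset,\{x\}\}$, and allow $x$ to be sensed. Give the two transitions the preconditions $x$ and $\neg x$. A plan exists if and only if the machine accepts, and the problem is linear.
\end{proof}

\subsection*{Lower Bounds}

We call a Boolean fluent \emph{on} or \emph{off}, and identify a state with the set of fluents that are on. A \emph{program} is a sequence of effects and instructions $\mathit{test}(x)$. It transforms a belief by progression, where $\mathit{test}(x)$ keeps the states in which $x$ is on. Programs may use \emph{scratch} fluents, which they always initialize before reading. We project these away when describing beliefs.

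\begin{lemma}[Splitter]\label{split}
In each of the classes (a)--(d), for distinct fluents $x,y,z$, there is a program of constant size that acts as the choice $\{\emptyset,\{x\},\{y\},\{x,y\},\{z\}\}$.
\end{lemma}

\begin{proof}
\emph{Class (a).} Choose $X,Y\in E_0$ that violate augmentation, with $|X|<|Y|$ and $|X\setminus Y|$ as small as possible. Since $E_0$ is closed under subsets, there is $\gamma\in X\setminus Y$. Put $J=X\setminus\{\gamma\}$. By minimality, $J$ can be augmented twice from $Y$, which gives $J\cup\{\alpha,\beta\}\in E_0$ with distinct $\alpha,\beta\in Y\setminus X$. On the other hand, $J\cup\{\gamma\}\in E_0$, while $J\cup\{\alpha,\gamma\}$ and $J\cup\{\beta,\gamma\}$ are not in $E_0$.

Take a copy of $E_0$ in which $\alpha,\beta,\gamma$ become $x,y,z$ and all other literals become scratch fluents. Switch the scratch fluents off, apply the copy, and test the fluents corresponding to $J$. The surviving outcomes are those containing $J$. Their traces on $\{x,y,z\}$ are exactly the five required sets.

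\emph{Classes (b)--(d).} First prepare scratch fluents $u_1,u_2,u_3$ so that the maximal possible sets of those that are on are $\{u_1,u_2\}$ and $\{u_3\}$.
\begin{itemize}
\item In (b), switch all three on, then apply $\{\{\neg u_1\},\{\neg u_3\}\}$ and $\{\{\neg u_2\},\{\neg u_3\}\}$.
\item In (c), switch all three off, apply $\{\{u_1\},\{u_3\}\}$ and $\{\{u_2\},\{u_3\}\}$, and toggle all three.
\item In (d), switch all three off, apply $\{\emptyset,\{u_1\},\{u_3\}\}$, and perform $u_2:=u_1$.
\end{itemize}
Then apply $\{\emptyset,\{u_1\},\{x\}\}$ followed by $\mathit{test}(u_1)$. If $u_1$ was off, only the outcome $\{u_1\}$ survives, and $x$ is unchanged. If $u_1$ was on, then $x$ may be switched on or left unchanged. Do the same for $(u_2,y)$ and for $(u_3,z)$.
\end{proof}

By padding with fluents that are never read, we get a program $\mathit{split}(X\,|\,Y)$ for all disjoint $X,Y$ with $|X|,|Y|\le2$ and $|X|+|Y|\le3$. It switches on an arbitrary subset of $X$ or an arbitrary subset of $Y$.

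Say that a family $\mathcal B$ \emph{generates} a belief $\sigma$ if $\mathcal B\subseteq\sigma$ and every state of $\sigma$ is a subset of a member of $\mathcal B$. In that case $\neg x$ holds in $\sigma$ if and only if $x$ is off in every member of $\mathcal B$. We encode a bit by two fluents $x^0,x^1$, exactly one of which is on. The \emph{code} of a bit string is the state that encodes its bits in designated pairs and has all other working fluents off.

\begin{lemma}[Circuits]\label{circuit}
In each of the classes (a)--(d), given a Boolean circuit for $F:\{0,1\}^k\to\{0,1\}^k$, one can construct in polynomial time a program with the following property. For every non-empty $W\subseteq\{0,1\}^k$, it turns a belief generated by the codes of $W$ into a belief generated by the codes of $F(W)$.
\end{lemma}

\begin{proof}
Let $\mathit{gate}(X\to Y)$ run $\mathit{split}(X\,|\,Y)$, test every fluent of $X$, and then switch $X$ off. Define
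\[
\psi(S)=\begin{cases}(S\setminus X)\cup Y&\text{if }X\subseteq S,\\ S\setminus X&\text{otherwise.}\end{cases}
\]
If $X\subseteq S$, the results from the state $S$ are the sets $(S\setminus X)\cup Y'$ with $Y'\subseteq Y$. Otherwise only outcomes inside $X$ can pass the tests, the outcome $X$ does pass them, and the only result is $S\setminus X$. In both cases $\psi(S)$ is a result and contains every result. Since $\psi$ is monotone, the gate turns a belief generated by $\mathcal B$ into one generated by $\psi(\mathcal B)$. The same holds for the monotone maps that switch a fluent on or off.

With targets initially off, $\mathit{gate}(\{x\}\to\{y\})$ moves a value, $\mathit{gate}(\{x\}\to\{y,z\})$ duplicates it, and $\mathit{gate}(\{x,y\}\to\{z\})$ computes a conjunction. Two moves into the same target compute a disjunction. So we can evaluate any monotone circuit on the generators, using fresh fluents as wires. By De Morgan's laws, the code of $F(w)$ is computed from the code of $w$ by a monotone circuit of linear size. Evaluate that circuit, switch the inputs off, move the outputs into their places, and switch all wires off.
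\end{proof}

We can also \emph{guess} a bit whose two fluents are off, by running $\mathit{split}(\{x^0\}\,|\,\{x^1\})$. This replaces each generator $S$ by $S\cup\{x^0\}$ and $S\cup\{x^1\}$.

\begin{proof}[Proof of Theorem~\ref{hard}]
\emph{Running programs.} We use a program counter made of known Boolean fluents, and a goal fluent that is initially off. Each action requires a particular counter position. An effect instruction becomes an action that applies the effect and advances the counter. The instruction $\mathit{test}(x)$ becomes three actions at the same position:
\begin{itemize}
\item one senses $x$;
\item one requires $x$ and advances the counter;
\item one requires $\neg x$ and achieves the goal.
\end{itemize}
The programs we use turn non-empty beliefs into non-empty beliefs. So at each test, $x$ is on in some state of the current belief $\sigma$. The agent cannot proceed until it knows $x$. The branch $\neg x$, if possible, is won immediately. The branch $x$ must continue at the next instruction with the belief $\Phi(x,\sigma)$. Thus a plan exists at the start of a program if and only if one exists at its end, from the transformed belief.

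\medskip\noindent\emph{Part 1.} Membership follows by computing the least fixed point of the definition of success over the doubly exponentially many beliefs.

For hardness, recall that alternating exponential space equals 2-EXPTIME \cite{CKS81}. Take an alternating machine that uses $2^n$ cells, where $n$ is polynomial in the input length. Assume that it has two transitions for each non-halting state and scanned symbol. Keep its control state in the program counter. Encode in working fluents a tuple $(w,\beta,p,z)$ consisting of a watched address, the symbol at that address, the head position and an error bit.

We maintain the following invariant. When the simulated tape is $\tau$ and the head is at $p$, the belief is generated by the codes of $(w,\tau(w),p,0)$ for all $2^n$ addresses $w$. To establish it, guess $w$ and use Lemma~\ref{circuit} to compute the initial values. A step from a non-halting control state has three phases.
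\begin{enumerate}
\item The agent selects a symbol $\gamma$. A program sets $z$ to $1$ exactly when $w=p$ and $\beta\ne\gamma$. The next action requires $\neg z^1$. Since every address occurs, it is executable if and only if $\gamma=\tau(p)$.
\item One of the two transitions is selected. In an existential state the agent selects it. In a universal state we switch a fluent $u$ off, run $\mathit{split}(\{u\}\,|\,\emptyset)$, and let the agent sense $u$. The two transitions require $u$ and $\neg u$, and both switch $u$ off. Both observations are possible, and neither changes the belief about the other working fluents.
\item A program replaces $\beta$ by the written symbol if $w=p$, and updates $p$. The counter then moves to the new control state.
\end{enumerate}
An accepting state enables an action that achieves the goal. A rejecting state enables no action. The problem can be constructed in polynomial time. By the invariant, it has a solution if and only if the machine has a finite accepting computation tree.

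\medskip\noindent\emph{Part 2.} Apply the construction to a deterministic machine that counts to $2^{2^n}$ on $O(2^n)$ cells and then accepts. In every solution, a branch that passes all tests simulates the whole run.

\medskip\noindent\emph{Part 3.} Given a Boolean formula, guess an assignment and compute the formula's value into a bit $z$. End with an action that requires $\neg z^1$ and achieves the goal. Consider the plan that follows this program, sensing at each test and taking the immediate win in the negative branch. It has polynomial size. It is a solution if and only if the formula is unsatisfiable.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{scheme}]
Take a problem from Theorem~\ref{hard}(2) and a smallest plan with an accepted labelling. If two nodes on one branch had the same label, we could replace the upper subtree by the lower one and obtain a smaller such plan. So labels do not repeat along a branch. By soundness the plan is a solution, and hence it has at least $2^{2^n}$ different labels. These cannot all be described with fewer than $2^n$ bits.

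For the second statement, such a calculus would put the coNP-hard problem of Theorem~\ref{hard}(3) in NP.
\end{proof}

\end{document}
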